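\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{The Bandwidth Needed to Reconstruct a Binary Function by Linear Programming, up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary function on a periodic grid of $N^h$ points is to be reconstructed from its noiseless Fourier coefficients with $|k|\le d$, after relaxing the binary constraint to $0\le u\le1$. For $h=1$, Mao showed that the least bandwidth $d$ that works is half the number of jumps. We characterize the least bandwidth for every binary function in every dimension, up to a factor depending only on $h$. It is the least $d$ such that, on each rational flat of the torus, thresholding some function of bandwidth $d$ makes on average at most one error per cell of side $1/d$. Exact reconstruction is thereby reduced to approximation. It follows that a nonconstant plane image with perimeter $P$ and at most $\lambda$ jumps per unit length on closed lines is recovered at bandwidth $O(\lambda+(NP)^{1/3})$, and the order of each term is optimal. In dimension $h$, bandwidth $O((\lambda N^h)^{1/(h+1)})$ suffices, which is optimal in the worst case for $\sqrt N\le\lambda\le N$. We also determine, up to a constant factor, the bandwidth needed to interpolate on an arbitrary set of grid points.
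\end{abstract}

\section{Introduction}

This paper studies how many low frequencies a binary image needs in order to be reconstructed by convex optimization. Let $u_0$ be a binary function on the grid $G_N=(N^{-1}\Z/\Z)^h$ in the torus $\T^h=\R^h/\Z^h$. Mao \cite{Mao} proposed to recover it from the problem
\begin{equation}\label{P1}
\text{find } u \ \text{ s.t. }\ \hat u(k)=\hat u_0(k)\ \ (|k|\le d),\quad 0\le u\le1 .
\end{equation}
For $h=1$ he proved that $u_0$ is the only solution exactly when it has at most $2d$ jumps. For images he obtained a necessary condition, which counts crossings along lines, and pointed out that no criterion was known. The difficulty is that exact recovery requires a band-limited function with the correct sign at \emph{every} pixel. Approximation theory supplies the correct sign only at most pixels.

\subsection{Main results}

We show that the remaining pixels can be repaired at the cost of a constant factor in bandwidth, provided that there are no more of them than degrees of freedom. This count has to be made on the torus and on each of its rational flats, that is, its closed lines, closed planes and so on. There is no other obstruction. All results concern noiseless data, and all constants are independent of $N$.

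\begin{itemize}
\item For every binary function in every dimension, the bandwidth needed by \eqref{P1} is comparable to the largest of its approximate bandwidths on rational flats. See Theorem \ref{main}.
\item A nonconstant plane image with $P$ jump edges, and at most $\lambda$ jumps per unit length on every closed line, is recovered at bandwidth $C(\lambda+(NP)^{1/3})$. Neither term can be lowered in order. In dimension $h$, bandwidth $C(\lambda N^h)^{1/(h+1)}$ suffices, and this is sharp for $\sqrt N\le\lambda\le N$. See Theorems \ref{jump} and \ref{sharp}.
\item The bandwidth needed to interpolate arbitrary data on a set of grid points is comparable to the largest density of that set on a rational flat. No separation is assumed. See Theorem \ref{interp}.
\end{itemize}

\subsection{Related works}

Exact recovery of shapes from finitely many samples has been studied when the edge is an algebraic or trigonometric curve of known degree \cite{PBD,OJ,FAV}. We assume no such model. Levinson, Markel and Triantafillou \cite{LMT} and Levinson and Viviano \cite{LV} determine which Fourier coefficients identify an image among binary or integer images. Their problem is nonconvex, and uniqueness for it does not imply uniqueness for \eqref{P1}. For point sources in several dimensions, there are guarantees under a separation condition \cite{CF} and guarantees from frequency sets such as the hyperbolic cross \cite{Sauer,DKP}. The lower bound in Theorem \ref{interp} is a dimension count in the spirit of Landau \cite{Landau}. The point of the theorem is its converse.

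Several ingredients of our proof are known. Multiplying an approximate sign representation by a square that vanishes on its errors is a device of Aspnes, Beigel, Furst and Rudich \cite{ABFR}. The use of Galois conjugation to trap torsion points follows Beukers and Smyth \cite{BS}, as extended by Aliev and Smyth \cite{AS} and Mart\'inez \cite{Martinez}. Separating two varieties by the Hilbert function bounds of Chardin \cite{Chardin} and Chardin--Philippon \cite{CP} follows Amoroso and Viada \cite{AV} and \cite{Martinez}. Lemmas \ref{isolate}--\ref{galois} are versions of these arguments, and we include their proofs. Related degree estimates appear in the polynomial method over varieties \cite{Walsh}.

The arithmetic papers just cited bound the number of torsion cosets in a variety. We need instead to single out part of an arbitrary torsion set by one polynomial, losing only a constant factor in degree. This is done in Lemma \ref{local}, which is the main new tool.

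\subsection{Notations and conventions}

Norms are Euclidean. The letters $c,C$ denote positive constants that depend only on the dimension and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$.

A \emph{flat} of dimension $n$ is a set $Y=y_0+(L\otimes\R)/L\subset\T^h$. Here $y_0$ is a rational point, and $L$ is the intersection of $\Z^h$ with a rational subspace of dimension $n$. Its $n$-dimensional volume satisfies $\vol Y\ge1$. Flats of dimension one are called \emph{closed lines}. Let $L^*\subset L\otimes\R$ be the dual lattice. The functions of bandwidth $d$ on $Y$ form the space
\[
\TT_d(Y)=\operatorname{span}\{e^{2\pi i\langle\xi,y-y_0\rangle}:\ \xi\in L^*,\ |\xi|\le d\}.
\]
We abbreviate $\TT_d(\T^h)$ to $\TT_d$. Restriction to $Y$ projects frequencies orthogonally, so it maps $\TT_d$ into $\TT_d(Y)$. For a set $X$ and a function $p$ we put
\[
X_p=\{x\in X:\ p(x)\ne0\}.
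\]

\subsection{Contents}

Section \ref{theory} presents the criterion and its consequences, and Section \ref{conclusion} lists open questions. Short deductions are given where the statements appear. The other proofs are in the Appendix.

\section{Theory}\label{theory}

\subsection{General reconstruction theory}

Let $X\subset\T^h$ be a finite set of rational points and let $\sigma:X\to\{\pm1\}$. A point $x\in X$ is an \emph{error} of a real function $v$ if $\sigma(x)v(x)\le0$. The \emph{exact bandwidth} $B(\sigma)$ is the least integer $d\ge1$ for which some real $v\in\TT_d$ has no errors.

For a binary function we take $X=G_N$ and $\sigma=2u_0-1$, and write $B(u_0)$. By the theorem of the alternative \cite[Theorem II.3]{Mao}, for integers $d\ge1$,
\[
u_0\text{ is the only solution of \eqref{P1}}\iff d\ge B(u_0).
\]

Let $Y$ be a flat of dimension $n\ge1$. The \emph{approximate bandwidth} $A_Y(\sigma)$ is the least integer $d\ge1$ for which some real $v\in\TT_d(Y)$ has at most
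\[
d^{\,n}\vol Y
\]
errors on $X\cap Y$. Only the number of errors is restricted, and not their position. The functions chosen on different flats need not be related.

\begin{theorem}\label{main}
For every finite set $X$ of rational points of $\T^h$ and every $\sigma:X\to\{\pm1\}$,
\[
\max_Y A_Y(\sigma)\ \le\ B(\sigma)\ \le\ C\max_Y A_Y(\sigma),
\]
where $Y$ ranges over the flats of dimensions $1,\dots,h$, and $C$ depends only on $h$.
\end{theorem}

The first inequality follows by restriction. For the second, suppose that $v$ has few errors. Counting dimensions gives a nonzero band-limited $q$ that vanishes on them, and $v|q|^2$ has the correct sign wherever $q\neq0$. It remains to deal with the points where $q$ vanishes. The next lemma passes from these points to a flat of lower dimension, where the argument can be repeated.

\begin{lemma}\label{local}
Let $Y$ be a flat of dimension $n\ge1$ and let $d\ge1$. Suppose that a nonzero $q\in\TT_d(Y)$ vanishes on a finite nonempty set $X\subset Y$ of rational points. Then there are $p\in\TT_{Cd}(Y)$ and a flat $Y'\subset Y$ of dimension $n-1$ such that
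\[
\emptyset\ne X_p\subset Y',
\]
and, for every $d'\ge0$, each real function in $\TT_{d'}(Y')$ extends to a real function in $\TT_{d'+Cd}(Y)$.
\end{lemma}

\subsection{Reconstruction of 2D binary images}

For a closed line $Y$, let $J_Y$ be the number of jumps of $u_0$ between cyclically consecutive grid points of $Y$. Define
\[
\lambda(u_0)=\max_Y\frac{J_Y}{\vol Y}.
\]
If $u_0$ is not constant, then $2\le\lambda(u_0)\le N$.

On a closed line, $\TT_d(Y)$ consists of the trigonometric polynomials of degree at most $d\vol Y$ in one variable. Such a polynomial changes sign at most $2d\vol Y$ times, so
\begin{equation}\label{necessary}
B(u_0)\ge\lambda(u_0)/2 .
\end{equation}
Deleting an error removes at most two jumps, so $A_Y\ge J_Y/(4\vol Y)$. Conversely, degree $J_Y/2$ suffices to make no errors on $Y$ \cite[Lemma II.4]{Mao}. Hence $A_Y\asymp1+J_Y/\vol Y$, and Theorem \ref{main} takes the following form in the plane.

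\begin{corollary}\label{plane}
For every binary image on $G_N\subset\T^2$,
\[
B(u_0)\asymp\lambda(u_0)+A(u_0),
\]
where $A(u_0)$ is the least integer $d\ge1$ such that some real $v\in\TT_d$ has at most $d^2$ errors.
\end{corollary}

Thus a condition on lines, of the kind Mao found necessary, is all that separates approximate from exact reconstruction. This can also be read directly from \eqref{P1}. By linear programming duality, the largest $\ell^1$ distance from $u_0$ to a solution of \eqref{P1} equals
\[
\min_{v\in\TT_d\text{ real}}\ \sum_{x\in G_N}(1-\sigma(x)v(x))^+ .
\]
Each error contributes at least $1$ to the sum. So if all solutions at bandwidth $d$ lie within $\ell^1$ distance $d^2$ of the image, then recovery is exact at bandwidth $C(d+\lambda(u_0))$.

Classical approximation theorems now give exact recovery. Here is one example.

\begin{corollary}\label{smooth}
Let $s\ge1$ be an integer, and let $\phi\in C^s(\T^2)$ have $0$ as a regular value. Let $u_y$ be the indicator of $\{x\in G_N:\phi(x+y)>0\}$. For every $\epsilon>0$ there is $K=K(\phi,s,\epsilon)$ such that, for each $N$ and all $y$ outside a set of measure $\epsilon$,
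\[
B(u_y)\le C\lambda(u_y)+KN^{2/(s+2)} .
\]
\end{corollary}

\begin{proof}
Jackson's theorem gives a real $v\in\TT_d$ with $\|\phi-v\|_\infty=O(d^{-s})$. The signs of $\phi$ and $v$ agree and are nonzero outside a set of area $O(d^{-s})$. The mean number of errors of $v(\cdot+y)$ is therefore $O(N^2d^{-s})$. Apply Markov's inequality and Corollary \ref{plane}.
\end{proof}

The term $\lambda(u_y)$ is bounded if unit segments cross the edge of the shape a bounded number of times.

\subsection{Reconstruction from a bound on the jumps}

Let $P(u_0)$ be the number of pairs of neighboring grid points at which $u_0$ takes different values. The next two theorems describe what becomes of Mao's jump count in higher dimensions.

\begin{theorem}\label{jump}
Every nonconstant binary function on $G_N\subset\T^h$ satisfies
\begin{equation}\label{jumplaw}
B(u_0)\le C\big(\lambda(u_0)N^h\big)^{1/(h+1)} .
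\end{equation}
For $h=2$ it also satisfies
\begin{equation}\label{perimlaw}
B(u_0)\le C\Big(\lambda(u_0)+\big(NP(u_0)\big)^{1/3}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{sharp}
Let $h\ge2$, let $1\le m\le N$ be integers, and put $R_0=(mN^h)^{1/(h+1)}$. There is a binary function on $G_N$ with
\[
P(u_0)\le CmN^{h-1},\qquad \lambda(u_0)\le C\big(m+\sqrt{R_0}\big),
\]
and $B(u_0)\ge cR_0$.
\end{theorem}

The first term in \eqref{perimlaw} is needed for every image, by \eqref{necessary}. For $h=2$ and $m=o(N)$, the images of Theorem \ref{sharp} have $\lambda=o(B)$ and $B\asymp(NP)^{1/3}$. So the second term cannot be lowered either.

If $m\ge N^{h/(2h+1)}$, then $\sqrt{R_0}\le m$. Taking $m$ to be a small multiple of $\lambda$, we conclude that
\[
\max_{\lambda(u_0)\le\lambda}B(u_0)\asymp(\lambda N^h)^{1/(h+1)}
\]
for $h\ge2$ and $\sqrt N\le\lambda\le N$. (For bounded $N$ this is trivial, since $B\ge1$.)

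\subsection{Interpolation and sparse nonnegative signals}

For a finite nonempty set $S$ of rational points, define its \emph{density} by
\[
\rho(S)=\sup_{\dim Y\ge1}\Big(\frac{|S\cap Y|}{\vol Y}\Big)^{1/\dim Y}.
\]
The choice $Y=\T^h$ shows that $\rho(S)\ge|S|^{1/h}$.

\begin{theorem}\label{interp}
The least integer $d\ge1$ such that every function on $S$ is the restriction of an element of $\TT_d$ satisfies $d\asymp\rho(S)$.
\end{theorem}

\begin{proof}
If interpolation is possible, then
\[
|S\cap Y|\le\dim\TT_d(Y)\le Cd^{\dim Y}\vol Y
\]
for every $Y$, by \eqref{basis} and \eqref{freq} in the Appendix. Hence $\rho(S)\le Cd$.

Conversely, the choice $v=0$ gives $A_Y(\sigma)\le\lceil\rho(S)\rceil$ for all $Y$ and all $\sigma:S\to\{\pm1\}$. By Theorem \ref{main}, the real functions of bandwidth $C\rho(S)$ realize every sign pattern on $S$. So no nonzero real vector on $S$ is orthogonal to all of them.
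\end{proof}

This extends the recovery theorem for sparse nonnegative signals \cite[Theorem II.8]{Mao} to all dimensions, up to a constant.

\begin{corollary}\label{sparse}
A nonnegative function on $G_N$ with support $S\ne\emptyset$ is determined, among nonnegative functions on $G_N$, by its Fourier coefficients with $|k|\le C\rho(S)$.
\end{corollary}

\begin{proof}
For $x\in G_N\setminus S$ we have $\rho(S\cup\{x\})\le\rho(S)+1$. So some $q$ of bandwidth $C\rho(S)$ vanishes on $S$ but not at $x$. Pairing with $|q|^2$ shows that every nonnegative solution vanishes at $x$. Theorem \ref{interp} then determines its values on $S$.
\end{proof}

In particular, the lowest $O(|S|)$ coefficients suffice whenever $\rho(S)=O(|S|^{1/h})$, however close together the points are.

\subsection{Discussions}

Rationality of the points is essential. Choose $m$ points on the curve $\cos2\pi x_1+\cos2\pi x_2=1$, no two of them on a line of rational slope. Their density is $\sqrt m$. But $\TT_d$ restricted to the curve has dimension $O(d)$, so interpolation needs $d\ge cm$. Grid points avoid this behavior because they correspond to roots of unity.

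Theorem \ref{main} also gives a discrete substitute for the Sturm--Hurwitz theorem, whose absence in higher dimensions is noted in \cite{Mao}. Suppose that a nonzero real function on $G_N$ has no frequencies with $|k|\le d$, and let $\sigma$ be its sign on its support. Then $B(\sigma)>d$ by orthogonality. Hence $A_Y(\sigma)\ge cd$ for some flat $Y$. On that flat, the signs cannot even be approximated at a much smaller bandwidth.

\section{Conclusion}\label{conclusion}

Up to a factor depending on the dimension, the box relaxation is exact as soon as the binary function can be approximated on each rational flat with one error per degree of freedom. This yields sharp bounds in terms of perimeter, jumps and density.

Our certificates may be extremely small at some pixels, and we claim no quantitative stability under noise. It would be useful to know how the bandwidth depends on the precision of the data. We have also not determined the best constant in Theorem \ref{main}, or whether \eqref{jumplaw} is sharp for bounded $\lambda$.

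\appendix[Proofs]

\subsection{Algebraic preliminaries}

Let $\GG=(\CC^\times)^n$, with coordinates $z$. Its \emph{torsion points} are those whose coordinates are roots of unity. Fix positive integer weights $\omega_1,\dots,\omega_n$, and let
\[
\psi:\GG\to\GG,\qquad \psi(w)=(w_1^{\omega_1},\dots,w_n^{\omega_n}).
\]
The \emph{degree} of a polynomial $f(z)$ means the ordinary degree of $\tilde f=f\circ\psi$. The degree of a variety $V\subset\GG$ of pure dimension means the ordinary degree of $\tilde V=\psi^{-1}(V)$. No constant below depends on the weights.

For integers $r,\delta\ge1$, an \emph{$(r,\delta)$-component} is an irreducible component, of codimension $r$, of the common zero set in $\GG$ of $r$ polynomials of degree at most $\delta$. We use three facts.

\begin{itemize}
\item[(F1)] (B\'ezout.) The $(r,\delta)$-components of one system have total degree at most $\delta^r$.
\item[(F2)] (Chardin \cite{Chardin}.) On a variety in $\CC^n$ of pure dimension $j$ and ordinary degree $t$, the polynomials of ordinary degree at most $\nu$ span a space of dimension at most $t\binom{\nu+j}{j}$.
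\item[(F3)] A polynomial $F(w)$ of ordinary degree at most $\nu$ can be written as $\sum_b w^bF_b(\psi(w))$, with $0\le b_i<\omega_i$ and $\deg F_b\le\nu$. It vanishes on $\tilde V$ if and only if every $F_b$ vanishes on $V$.
\end{itemize}
Fact (F3) holds because the monomials $w^b$ are linearly independent on each fiber of $\psi$.

\begin{alemma}\label{isolate}
Let $a\in\CC^r$ be an isolated common zero of polynomials $f_1,\dots,f_r$ of ordinary degree at most $\delta$. Some polynomial of ordinary degree at most $r\delta$ is nonzero at $a$ and vanishes at all other common zeros.
\end{alemma}

\begin{proof}
Write
\[
f_i(y)-f_i(x)=\sum_l g_{il}(x,y)(y_l-x_l),\qquad \deg g_{il}<\delta,
\]
and put $\Delta=\det(g_{il})$. Let $\mathcal O$ be the local ring at $a$, in the variable $y$, modulo $f_1,\dots,f_r$. We have $f_i(y)=\sum_l g_{il}(a,y)(y_l-a_l)$. By Wiebe's theorem \cite[\S2.3]{BH}, the determinant of such a transition matrix generates the socle of the zero-dimensional complete intersection $\mathcal O$. In particular $\Delta(a,\cdot)\ne0$ in $\mathcal O$.

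Choose a linear functional $\Lambda$ on $\mathcal O$ that is nonzero on this element, and put $p(x)=\Lambda(\Delta(x,\cdot))$. Then $p(a)\neq0$. Let $x\ne a$ be a common zero. Cramer's rule gives $\Delta(x,y)(y_l-x_l)=0$ in $\mathcal O$ for all $l$. Some $y_l-x_l$ is a unit, so $p(x)=0$.
\end{proof}

\begin{alemma}\label{separate}
Let $V\ne V'$ be $(r,\delta)$-components, possibly of different systems, with $\deg V'\le K\deg V$ for an integer $K\geq 1$. Some polynomial of degree at most $\nu=n^2(K+2)\delta$ vanishes on $V'$ but not identically on $V$.
\end{alemma}

\begin{proof}
Let $f$ and $f'$ be the two systems, and put $j=n-r$. We may assume that $f'$ vanishes on $V$, since otherwise one of its members will do.

Take generic linear coordinates $(s,t)\in\CC^r\times\CC^j$ in $w$-space. Near a generic $t_0$, the projection of $\tilde V\cup\tilde V'$ to $t$ is a covering with $M=\deg V+\deg V'$ sheets. In the slice $t=t_0$, the points of $\tilde V$ are isolated zeros of $\tilde f$, and those of $\tilde V'$ are isolated zeros of $\tilde f'$.

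Apply Lemma \ref{isolate} in this slice to obtain polynomials $p_1(s),\dots,p_M(s)$ of degree at most $r\delta$. The polynomial of a point of $\tilde V'$ vanishes at all the other $M-1$ points. The polynomial of a point of $\tilde V$ vanishes at the other points of $\tilde V$. Their evaluation matrix is therefore triangular and invertible, and it stays invertible for $t$ near $t_0$. So the $p_i$ are linearly independent over $\CC[t]$ on $\tilde V\cup\tilde V'$.

It follows that the polynomials of degree at most $\nu$ span, on $\tilde V\cup\tilde V'$, a space of dimension at least
\begin{align*}
M\binom{\nu-r\delta+j}{j}
&\ge\frac{K+1}{K}\Big(1-\frac{jr\delta}{\nu}\Big)\deg V'\binom{\nu+j}{j}\\
&>\deg V'\binom{\nu+j}{j}.
\end{align*}
By (F2), one of them vanishes on $\tilde V'$ but not on $\tilde V$. Now use (F3).
\end{proof}

A \emph{coset} means a translate of a connected algebraic subgroup of $\GG$. Single points are cosets.

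\begin{alemma}\label{galois}
Let $V$ be an $(r,\delta)$-component that is not a coset. Its torsion points are covered by at most $C$ varieties, each of which is an $(r,2\delta)$-component different from $V$.
\end{alemma}

\begin{proof}
Let $[2]$ denote coordinatewise squaring, and let $V^\gamma$ be the image of $V$ under a field automorphism $\gamma$ of $\CC$. Each set
\begin{equation}\label{forms}
\xi V^\gamma\quad\text{or}\quad[2]^{-1}(\xi V^\gamma),\qquad\xi\in\GG,
\end{equation}
is a union of at most $2^n$ $(r,2\delta)$-components. It suffices to cover the torsion points by boundedly many sets \eqref{forms}, none of which contains $V$.

The stabilizer of $V$ is the kernel of a surjective monomial map $\varphi:\GG\to(\CC^\times)^m$. The image $U=\varphi(V)$ is closed and irreducible, has trivial stabilizer, and satisfies $V=\varphi^{-1}(U)$. Since $V$ is not a coset, $\dim U\ge1$. The map $\varphi$ commutes with $\gamma$ and $[2]$, and it preserves torsion. So we may prove the covering statement for $U$ and pull it back. For the same reason we may translate $U$ by a torsion point.

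No set $[2]^{-1}(\xi U^\gamma)$ contains $U$. Otherwise it would have the $2^m$ distinct varieties $\eta U$, $\eta\in\{\pm1\}^m$, as components. But its ordinary degree is only $2^{m-\dim U}$ times that of $U$.

If $U^\gamma\ne U$ for some $\gamma$ that fixes all roots of unity, then $U^\gamma$ alone is a suitable cover. Otherwise $U$ is defined over a cyclotomic field $\Q(\mu_M)$, where $\mu_M$ is the group of $M$th roots of unity. Translate $U$ by a torsion point so that $M$ is least. Then $M$ is odd or divisible by $4$.

Let $x\in U$ be a torsion point. Let $E$ be the least common multiple of $M$ and the order of $x$, and let $\zeta$ generate $\mu_E$.

\emph{Case 1: $4\nmid E$.} Then $M$ is odd, and $x=\eta y$ with $\eta\in\{\pm1\}^m$ and $y$ of odd order. Let $\gamma$ square the elements of odd order in $\mu_E$. Then $\gamma(x)=\eta x^2$, so $x\in[2]^{-1}(\eta U^\gamma)$. The variety $U^\gamma$ does not depend on $x$.

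In the other cases $4\mid E$, and we choose $\gamma$ with $\gamma(\zeta)=\zeta^{1+E/2}=-\zeta$. Then $\gamma(x)=\eta x$ for some $\eta\in\{\pm1\}^m$, so $x\in\eta U^\gamma$.

\emph{Case 2: $4\mid E$ and $E/M$ is even.} Then $\gamma$ fixes $\mu_M$, so $U^\gamma=U$. The order of $x$ does not divide $E/2$, so $\eta\ne1$. Hence $\eta U\ne U$.

\emph{Case 3: $4\mid E$ and $E/M$ is odd.} Then $4\mid M$, and $\gamma$ negates a generator of $\mu_M$. Again $U^\gamma$ does not depend on $x$. Suppose that $\eta U^\gamma=U$. Choose $\xi\in\mu_M^m$ with $\gamma(\xi)=\eta\xi$. Then $(\xi U)^\gamma=\xi U$. So $\xi U$ is defined over the subfield of $\Q(\mu_M)$ fixed by $\gamma$, which is $\Q(\mu_{M/2})$. This contradicts the choice of $M$. Hence $\eta U^\gamma\ne U$.

At most $3\cdot2^m$ sets have been used.
\end{proof}

\subsection{Localization}

\begin{alemma}\label{weighted}
Let $D\ge1$ be an integer. Suppose that a nonzero polynomial $q$ of degree at most $D$ vanishes on a finite nonempty set $X\subset\GG$ of torsion points. Then there are a polynomial $p$ of degree at most $CD$ and a vector $k\in\Z^n\setminus\{0\}$, with $\omega_i|k_i|\le D$ for all $i$, such that $X_p\ne\emptyset$ and $z^k$ is constant on $X_p$.
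\end{alemma}

\begin{proof}
We find $p$ of degree at most $C_0D$, with $X_p\ne\emptyset$, for which one of the following holds:
\begin{itemize}
\item[(a)] a nonzero polynomial of degree at most $D/2$ vanishes on $X_p$;
\item[(b)] $z^k$ is constant on $X_p$ for some $k$ as in the statement.
\end{itemize}
Alternative (a) is impossible for $D=1$. In case (a) we start again with $X_p$ and $\lfloor D/2\rfloor$, and multiply the resulting polynomials. The degrees are bounded by a geometric series, so the lemma follows with $C=2C_0$.

The construction has stages $r=1,2,\dots$. At stage $r$ we have polynomials $p$ and $f_1=q,f_2,\dots,f_r$, of degree at most $\delta=C_rD$, such that
\[
W=\{z\in\GG:\ f_1(z)=\dots=f_r(z)=0,\ p(z)\ne0\}
\]
has pure codimension $r$ and contains $X_p\ne\emptyset$. Stage $1$ begins with $p=1$. Multiplying $p$ by a polynomial that does not vanish identically on $X_p$ preserves these properties of $W$. The closures of the components of $W$ are $(r,\delta)$-components.

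\emph{Step 1: discard the components of small degree.} Put $\theta=(D/2n)^r$, $j=n-r$ and $e=\lfloor D/2\rfloor$. Then
\[
\binom{e+n}{n}\Big/\binom{e+j}{j}=\prod_{i=j+1}^n\frac{e+i}{i}\ge\theta .
\]
By (F2) and (F3), any union of components of total degree less than $\theta$ lies in the zero set of a nonzero polynomial of degree at most $D/2$.

Group the components of degree less than $\theta/2$ so that each group has total degree less than $\theta$, and all groups but one have total degree at least $\theta/2$. By (F1) there are at most $1+2\delta^r/\theta\le C$ groups. Consider their polynomials $g$ in turn. If $g$ vanishes on the current set $X_p$, stop with (a). Otherwise replace $p$ by $pg$, which removes that group from $W$.

\emph{Step 2: isolate one of the remaining components.} Let $V_1,\dots,V_t$ be the closures of the remaining components. Their degrees lie between $\theta/2$ and $\delta^r$, so they have bounded ratios. Also $t\le C$, by (F1). Taking products of the polynomials of Lemma \ref{separate}, we obtain $s_i$ of degree at most $CD$ that vanishes on every $V_l$ with $l\ne i$, but not identically on $V_i$.

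If all the $s_i$ vanish on $X_p$, put $f_{r+1}=\sum_is_i$ and go to the next stage. Otherwise multiply $p$ by an $s_i$ that does not vanish identically on $X_p$. Then $W$ is an open subset of $V=V_i$.

\emph{Step 3: cut that component.} Suppose that $V$ is a coset of a subgroup $H$. The polynomial $q$ vanishes on $V$, and distinct characters of $H$ are linearly independent. So two distinct monomials $z^a,z^{a'}$ of $q$ agree on $H$. Then (b) holds with $k=a-a'$, and we stop.

If $V$ is not a coset, take the varieties $V'$ of Lemma \ref{galois}. Each has $\deg V'\le(2\delta)^r\le C\deg V$. Apply Lemma \ref{separate}, with $2\delta$ in place of $\delta$, to each pair $V,V'$. Let $f_{r+1}$ be the product of the resulting polynomials. It vanishes on $X_p$. It does not vanish identically on $V$, because $V$ is irreducible.

Whenever we pass to the next stage, $f_{r+1}$ has degree at most $CD$, vanishes on $X_p$, and vanishes identically on no component of $W$. By Krull's principal ideal theorem, the new $W$ has pure codimension $r+1$. It is nonempty, so the construction stops by stage $n$. All the constants depend only on $n$.
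\end{proof}

We now introduce coordinates on a flat $Y$ of dimension $n\geq1$. By Hermite's reduction theorem, its lattice has a basis $b_1,\dots,b_n$ with
\begin{equation}\label{basis}
\vol Y\le\prod_i|b_i|\le C\vol Y .
\end{equation}
Write $y=y_0+\sum_i\vartheta_ib_i$ and $z_i=e^{2\pi\sqrt{-1}\,\vartheta_i}$, and put $\ell_i=\lceil|b_i|\rceil$. Rational points of $Y$ become torsion points. By \eqref{basis} and Hadamard's inequality, the dual basis satisfies $|b_i^*|\le C/|b_i|$. The monomial $z^a$ has frequency $\xi=\sum_i a_ib_i^*$, with $a_i=\langle\xi,b_i\rangle$. Therefore
\begin{equation}\label{freq}
\max_i\frac{|a_i|}{\ell_i}\le|\xi|\le C\max_i\frac{|a_i|}{\ell_i}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{local}]
We may assume that $d$ is an integer. Put $\ell=\prod_i\ell_i$ and choose the weights $\omega_i=\ell/\ell_i$. After multiplication by a monomial, $q$ is a polynomial of degree at most $D=2nd\ell$. Take $p$ and $k$ from Lemma \ref{weighted}. By \eqref{freq}, both $p$ and $z^k$ belong to $\TT_{Cd}(Y)$.

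Write $k=tk_0$ with $k_0$ primitive and $t\ge1$. The character $z^{k_0}$ takes at most $t$ values on $X_p$. Multiply $p$ by a polynomial of degree less than $t$ in $z^{k_0}$ that vanishes at all but one of these values. The bandwidth is still at most $Cd$. Now $X_p$ is a nonempty subset of one level set $Y'$ of $z^{k_0}$, and $Y'$ is a flat of dimension $n-1$.

Let $\xi_0$ be the frequency of $z^{k_0}$, so that $|\xi_0|\le Cd$. Orthogonal projection along $\xi_0$ maps the frequencies of $Y$ onto those of $Y'$, with kernel $\Z\xi_0$. Each frequency $\xi'$ of $Y'$ thus has a lift of norm at most $|\xi'|+|\xi_0|$. Lifting all frequencies and taking the real part gives the extension.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{main}]
Put $d=\max_YA_Y(\sigma)$. We prove the following claim by induction on $n$.

\emph{If $Y$ is a flat of dimension $n$ and $\emptyset\ne S\subset X\cap Y$, then some real $v\in\TT_{C_nd}(Y)$ satisfies $\sigma v\ge0$ on $S$ and does not vanish identically on $S$.}

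For $n=0$ a constant will do. Let $n\ge1$, and choose a real $v_0\in\TT_d(Y)$ with at most $d^n\vol Y$ errors. The number of monomials $z^a$ with $0\le a_i\le d\ell_i$ exceeds $d^n\vol Y$, by \eqref{basis}. So some nonzero $q\in\TT_{Cd}(Y)$ vanishes at all the errors.

If $q$ does not vanish identically on $S$, take $v=v_0|q|^2$. Otherwise Lemma \ref{local} gives $p$ and $Y'$ with $\emptyset\ne S_p\subset Y'$. Apply the induction hypothesis to $Y'$ and $S_p$, and extend the result to a real function $v'$ on $Y$ as in that lemma. Then $v=v'|p|^2$ proves the claim.

Now take $Y=\T^h$ and $S_1=X$. As long as $S_i\ne\emptyset$, let $v_i$ be given by the claim for $S_i$, and let $S_{i+1}$ be its zero set in $S_i$. The sets decrease strictly, so the process ends. For each $x\in X$, the first nonzero value $v_i(x)$ has sign $\sigma(x)$. Hence $\sum_i\epsilon^iv_i$ has no errors for small $\epsilon>0$, and it belongs to $\TT_{C_hd}$.
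\end{proof}

\begin{proof}[Proof of Theorem \ref{jump}]
Write $\lambda=\lambda(u_0)$. Flats that miss the grid have $A_Y=1$. On any other flat take $y_0\in G_N$. Its grid points are then those with $\vartheta\in(N^{-1}\Z/\Z)^n$. Let $P_i$ be the number of jumps between neighbors in the coordinate $\vartheta_i$. These neighbors lie on $N^{n-1}$ closed lines of length $|b_i|$, so $P_i\le\lambda\ell_iN^{n-1}$.

Let $D\ge1$ be an integer. The Jackson kernel \cite{DL} provides a probability density on $[-\frac12,\frac12]$ that is a trigonometric polynomial of degree at most $D\ell_i$ and has first absolute moment at most $C/(D\ell_i)$. Let the $t_i$ be independent with these densities. Extend $\sigma$ to $Y$ by rounding $\vartheta$ to the nearest grid point, and put $v(\vartheta)=\mathbb E\,\sigma(\vartheta+t)$. Then $v\in\TT_{CD}(Y)$.

The integer nearest to $Nt_i$ has absolute value at most $2N|t_i|$. One grid step in direction $i$ changes $\sigma$ by $2P_i$ in $\ell^1$ norm. So the number of errors of $v$ is at most
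\begin{equation}\label{errors}
\sum_{x\in G_N\cap Y}|v(x)-\sigma(x)|\le CN\sum_i\frac{P_i}{D\ell_i}\le\frac{C\lambda N^n}{D}.
\end{equation}
Take $D=\lceil N(\lambda/N)^{1/(h+1)}\rceil$. Since $\lambda\le N$ and $n\le h$, we have $D^{n+1}\ge\lambda N^n$. There are then at most $CD^n$ errors, so $A_Y\le CD$. Theorem \ref{main} gives \eqref{jumplaw}.

For $Y=\T^2$ with its standard basis, the middle term of \eqref{errors} is $CNP(u_0)/D$. Hence $A(u_0)\le C(NP(u_0))^{1/3}$, and Corollary \ref{plane} gives \eqref{perimlaw}.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{sharp}]
We place random bits along thin curved layers. Straight lines leave these layers quickly, while curves of bounded algebraic degree can follow them.

\emph{Coordinates.} Define $\Phi(x)=(t_1,\dots,t_{h-1},\tau)$ by
\[
t_i=\tan\pi x_i,\qquad\tau=\tan\pi x_h-\sum_{i<h}t_i^2 .
\]
At the origin, $\nabla\tau=\pi e_h$, the Hessian of $\tau$ is $-2\pi^2\operatorname{diag}(1,\dots,1,0)$, and the coordinate vector field $\partial_{t_i}$ equals $e_i/\pi$. So there is a cube $Q$ centered at $0$, of diameter less than $1/10$, such that the following hold on $3Q$ for each unit vector $\nu$.
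\begin{itemize}
\item[(i)] If $|\nu_h|\ge\frac12$, then $|\partial_\nu\tau|\ge1$.
\item[(ii)] If $|\nu_h|<\frac12$, then $\partial_\nu^2\tau\le-1$. Moreover, for an index $i<h$ with $|\nu_i|$ largest,
\[
\big|\langle\nabla^2\tau(x')\nu,\ \partial_{t_i}(x)\rangle\big|\ge c\qquad(x,x'\in3Q).
\]
\end{itemize}
Fix $\beta>0$ with $[0,\beta]^h\subset\Phi(Q)$.

\emph{Construction.} Since $R_0\ge m$, there is a multiple $R$ of $m$ in $[R_0,2R_0]$. Note that $R\le2N$. We may assume that $R$ is large, because $B\ge1$.

Divide the range $[0,\beta)$ of each $t_i$ into $R$ equal intervals. For $\tau$, take the $m$ \emph{layers}
\[
[\,l\beta/m,\ l\beta/m+\beta/R\,),\qquad0\le l<m,
\]
and divide each into $R/m$ intervals of length $\eta=\beta m/R^2$. The products of these intervals form $R^h$ \emph{cells}, which we identify with their preimages in $Q$. Each has volume comparable to $m/R^{h+1}\asymp N^{-h}$. A \emph{column} consists of the $R$ cells that differ only in $\tau$. A \emph{row} consists of the $R$ cells that differ only in $t_1$.

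Assign a bit to each column. Let $U$ equal this bit on the cells of the column, and let $U=0$ outside all cells. We put $u_0(x)=U(x+y)$ for a shift $y\in\T^h$ to be chosen.

\emph{Jumps.} These estimates hold for all bits and shifts. Along a segment in $Q$, each $t_i$ is monotone, and $\tau$ has at most two monotone pieces.

There are $mR^{h-1}$ intersections of a column with a layer. Each has diameter at most $C/R$. So it meets at most $C(N/R)^{h-1}$ axis-parallel lines of the shifted grid, each in at most two intervals. This gives $P(u_0)\le CmN^{h-1}$.

A segment in $Q$ meets the layers in at most $2m$ intervals. In case (i) their total length is at most $Cm/R$. In case (ii) we have $|\tau'|^2\ge2(\tau^*-\tau)$, where $\tau^*$ is the maximum of $\tau$ on the segment. Each layer then contributes length at most $CR^{-1/2}$. For $l\geq3$, the $l$th layer met, counted from the top, contributes at most $CR^{-1}(m/l)^{1/2}$. The total length is at most $C(R^{-1/2}+m/R)$.

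On one of these intervals, of length $s$, the function $U$ jumps at most $C(1+Rs)$ times. So it jumps at most $C(m+\sqrt R)$ times on the segment. A closed line $Y$ passes through $Q$ at most $C\vol Y$ times. Hence $\lambda(u_0)\le C(m+\sqrt R)$.

\emph{Choice of the shift.} Let $y$ be uniform, and let $n_\kappa$ be the number of points of $G_N+y$ in the cell $\kappa$. Then $\mathbb E\sum_\kappa n_\kappa\asymp R^h$.

Suppose that $x$ and $x+k/N$ lie in one cell, with $k\in\Z^h\setminus\{0\}$. Then $|k|\le CN/R$ and
\begin{equation}\label{close}
|\tau(x+k/N)-\tau(x)|\le\eta .
\end{equation}
For fixed $k$, we claim that the set of such $x$ has volume at most $C(m/R)\,\eta N/|k|$. If $k/|k|$ is in case (i), then \eqref{close} forces $|k|\le\eta N$, and the total volume $Cm/R$ of the cells is a sufficient bound. In case (ii), fix $\tau(x)$ and all the coordinates $t$ other than $t_i$. The difference in \eqref{close} is then monotone in $t_i$, with derivative at least $c|k|/N$ in absolute value. So $t_i$ is confined to an interval of length $C\eta N/|k|$, and the claim follows by integration.

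Since $h\ge2$, the sum of $1/|k|$ over the relevant $k$ is at most $C(N/R)^{h-1}$. Therefore
\begin{align*}
\mathbb E\sum_\kappa n_\kappa(n_\kappa-1)
&\le CN^h\,\frac mR\,\eta N\Big(\frac NR\Big)^{h-1}\\
&\le\frac{Cm^2N^{2h}}{R^{h+2}}\le CR^h .
\end{align*}
By the Cauchy--Schwarz inequality, the expected number of occupied cells is at least $cR^h$. Fix a shift that attains this.

\emph{Choice of the bits.} An \emph{alternation} is a pair of consecutive occupied cells in a row that carry different bits. The cells of a row lie in different columns. So independent uniform bits give on average at least $(cR^h-R^{h-1})/2$ alternations. Since $R$ is large, we can fix bits with at least $cR^h$ alternations, after decreasing $c$.

\emph{The bandwidth.} Let $d=B(u_0)$, and assume that $d\le R$, as otherwise we are done. Some real $v\in\TT_d$ has the sign of $2U-1$ on $G_N+y$. In the coordinates $(t,\tau)$,
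\[
F=v\prod_{i\le h}(1+\tan^2\pi x_i)^d
\]
is a nonzero polynomial of degree at most $Cd$. Call a cell \emph{mixed} if $F$ takes both signs in its interior.

There are at most $CdR^{h-1}$ mixed cells. To see this, note that the cells are boxes of a product grid with at most $2R$ hyperplanes in each direction. Translate this grid slightly, so that mixed cells stay mixed and $F$ is nonzero at all vertices. In a mixed cell choose a face of least dimension $j\ge1$ that meets $\{F=0\}$. Its relative interior contains a whole connected component of the zero set of $F$ in the $j$-plane of that face. By Milnor's bound \cite{Milnor}, a polynomial of degree $D$ on $\R^j$ has a zero set with at most $D(2D-1)^{j-1}$ components. There are at most $CR^{h-j}$ such planes, and each face belongs to at most $2^h$ cells. The number of mixed cells is thus at most $\sum_{j\ge1}Cd^jR^{h-j}\le CdR^{h-1}$.

Delete the mixed cells from the rows. Each deletion removes at most two alternations. A generic line in the $t_1$ direction through a row meets each remaining occupied cell at a point where $F$ has the sign prescribed by its bit. So each row retains at most $\deg F\le Cd$ alternations. Altogether $cR^h\le CdR^{h-1}$, which gives $d\ge cR_0$.
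\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} I.~Aliev and C.~Smyth, ``Solving algebraic equations in roots of unity,'' \emph{Forum Math.}, vol.~24, 2012.

\bibitem{AV} F.~Amoroso and E.~Viada, ``Small points on subvarieties of a torus,'' \emph{Duke Math. J.}, vol.~150, 2009.

\bibitem{ABFR} J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich, ``The expressive power of voting polynomials,'' \emph{Combinatorica}, vol.~14, 1994.

\bibitem{BS} F.~Beukers and C.~J. Smyth, ``Cyclotomic points on curves,'' in \emph{Number Theory for the Millennium I}. A K Peters, 2002.

\bibitem{BH} W.~Bruns and J.~Herzog, \emph{Cohen--Macaulay Rings}. Cambridge Univ. Press, 1993.

\bibitem{CF} E.~J. Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.

\bibitem{Chardin} M.~Chardin, ``Une majoration de la fonction de Hilbert et ses cons\'equences pour l'interpolation alg\'ebrique,'' \emph{Bull. Soc. Math. France}, vol.~117, 1989.

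\bibitem{CP} M.~Chardin and P.~Philippon, ``R\'egularit\'e et interpolation,'' \emph{J. Algebraic Geom.}, vol.~8, 1999.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.

\bibitem{DKP} B.~Diederichs, M.~N. Kolountzakis, and E.~Papageorgiou, ``How many Fourier coefficients are needed?'' arXiv:2107.10348.

\bibitem{FAV} M.~Fatemi, A.~Amini, and M.~Vetterli, ``Sampling and reconstruction of shapes with algebraic boundaries,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.

\bibitem{Landau} H.~J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol.~117, 1967.

\bibitem{LMT} H.~W. Levinson, V.~A. Markel, and N.~Triantafillou, ``Inversion of band-limited discrete Fourier transforms of binary images: Uniqueness and algorithms,'' arXiv:2112.05855.

\bibitem{LV} H.~W. Levinson and I.~Viviano, ``Recovery of integer images from minimal DFT measurements: Uniqueness and inversion algorithms,'' arXiv:2510.11949.

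\bibitem{Mao} Y.~Mao, ``Reconstruction of binary functions and shapes from incomplete frequency information,'' arXiv:1104.0446, 2011.

\bibitem{Martinez} C.~Mart\'inez, ``The number of maximal torsion cosets in subvarieties of tori,'' \emph{J. Reine Angew. Math.}, vol.~755, 2019.

\bibitem{Milnor} J.~Milnor, ``On the Betti numbers of real varieties,'' \emph{Proc. Amer. Math. Soc.}, vol.~15, 1964.

\bibitem{OJ} G.~Ongie and M.~Jacob, ``Off-the-grid recovery of piecewise constant images from few Fourier samples,'' \emph{SIAM J. Imaging Sci.}, vol.~9, 2016.

\bibitem{PBD} H.~Pan, T.~Blu, and P.~L. Dragotti, ``Sampling curves with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.

\bibitem{Sauer} T.~Sauer, ``Prony's method in several variables: Symbolic solutions by universal interpolation,'' \emph{J. Symbolic Comput.}, vol.~84, 2018.

\bibitem{Walsh} M.~N. Walsh, ``The polynomial method over varieties,'' \emph{Invent. Math.}, vol.~222, 2020.

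\end{thebibliography}

\section*{Note on the statements}
The optimality of the bound $(\lambda N^h)^{1/(h+1)}$, announced in the abstract and the introduction, is claimed for $h\ge2$ only, as in Theorem \ref{sharp}. For $h=1$ the bound is valid, but Mao's theorem gives the exact value $\lambda/2$.

\end{document}
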